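\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed
\numberwithin{equation}{section}

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\TCP}{TCP}
\DeclareMathOperator{\inte}{int}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the chambers of symmetric R$_0$--tensors and simple homotopy types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask when one symmetric R$_0$--tensor can be deformed into another through symmetric R$_0$--tensors, that is, without solutions of the complementarity problems escaping to infinity. To answer this, we study the part of the simplex on which the associated form is nonpositive. In every order $m\geq2$, two tensors can be joined after adding trivial variables exactly when these sets have the same simple homotopy type, and the type of every finite complex occurs. This relation is therefore undecidable, already for matrices. If one raises the order instead of the dimension $n$, the classes correspond to the isotopy classes of compact domains in $\R^{n-1}$. We also prove that, for fixed $m$, the symmetric R$_0$--tensors form $2^{\Theta(n^{m+1})}$ connected components.
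\end{abstract}

\section{Introduction}

The tensor complementarity problem \cite{SQ} extends the linear complementarity problem \cite{CPS} to homogeneous polynomial maps. For a symmetric tensor $\A$ of order $m$, it is the first-order optimality system for minimizing $\frac1m\A x^m+\langle a,x\rangle$ over the nonnegative orthant. Continuation methods and degree arguments treat such a problem by deforming $\A$ into a simpler tensor, and they need the solutions to stay bounded during the deformation.

Hieu \cite{Hieu} proved that local boundedness of the solution map characterizes the R$_0$--tensors, and that these tensors form an open, dense, semi-algebraic cone. He then asked how thin the complement is, and estimated its dimension. His results imply that the complement cuts the space into finitely many \emph{chambers}, and that a deformation keeps the solutions bounded precisely when it stays in one chamber. We ask: \textit{what are the chambers, and how many are there?} The known invariant of a chamber is an integer, the degree; see \cite{CPS,HS} for matrices and \cite{Gowda} for tensors. We know of no classification or count in the literature. We treat the question for symmetric tensors and symmetric deformations.

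Our invariant is the \emph{negative set}
$$N(\A)=\{x\in\R^n_+:\ x_1+\dots+x_n=1,\ \A x^m\leq0\}.$$
Firstly, we show that a smoothing of this set, taken up to isotopy, classifies the chambers when the dimension is fixed and the order may be raised (Theorem~\ref{thm:order}). Secondly, we fix the order and allow trivial variables to be added. Our main result says that the chambers then correspond bijectively to the simple homotopy types of finite complexes (Theorem~\ref{thm:main}). The ordinary homotopy type of $N(\A)$ is not enough, and no computable function bounds the number of variables that must be added. Finally, we prove that for fixed $m$ the logarithm of the number of chambers has exact order $n^{m+1}$ (Theorem~\ref{thm:count}). In particular, the symmetric R$_0$--matrices have $2^{\Theta(n^3)}$ chambers, while the degree takes only $2^{O(n)}$ values.

Several ingredients come from other subjects. Proposition~\ref{prop:homeo} is an instance of the stability of feasible sets under the Mangasarian--Fromovitz condition \cite{GJR}. The encoding of a graph by a quadratic form on the simplex goes back to Motzkin and Straus \cite{MS}. Lemma~\ref{lem:dense} is a sign-constrained version of approximation by ridge functions \cite{Pinkus}, and Lemma~\ref{lem:thick} is the thickening argument of Mazur and Wall \cite{Mazur,Wall}. Simple homotopy theory also appears in the study of stabilized generating functions \cite{EG}. Noncomputable bounds for isotopies of real algebraic hypersurfaces were found by Nabutovsky \cite{Nab}, and general upper bounds for the number of homotopy types in a semi-algebraic family are given in \cite{BV}.

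Section 2 collects the definitions and the quoted results. Section 3 proves that the negative set is an invariant and that it can be prescribed. Sections 4 and 5 contain the two classification theorems, and Section 6 counts the chambers.

\section{Preliminaries}

This section fixes the notation, extends the R$_0$ property to $C^1$ functions, and states the facts that we use without proof. We always assume $m,n\geq2$, and we write $t_+=\max\{t,0\}$.

\subsection{Tensor complementarity problems}

We identify a symmetric tensor $\A$ of order $m$ and dimension $n$ with the form $f(x)=\A x^m$, so that $\nabla f(x)=m\A x^{m-1}$. For $a\in\R^n$, the solution set $\Sol(\A,a)$ of $\TCP(\A,a)$ consists of the vectors $x$ with
$$x\geq0,\qquad \A x^{m-1}+a\geq0,\qquad \langle x,\A x^{m-1}+a\rangle=0.$$
The tensor is R$_0$ if $\Sol(\A,0)=\{0\}$. Let $\Sy(m,n)$ be the set of symmetric R$_0$--tensors. By \cite[Section 3]{Hieu}, it is open and semi-algebraic in the space of forms. Hence it has finitely many connected components, all of them path-connected. These are the \emph{chambers}.

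\begin{remark}
By \cite[Theorem 3.1]{Hieu} and compactness, a path $\A_t$, $t\in[0,1]$, consists of R$_0$--tensors if and only if the union of the sets $\Sol(\A_t,a)$ over $t\in[0,1]$ and $\|a\|\leq\delta$ is bounded for every $\delta>0$.
\end{remark}

Adding $k$ \emph{trivial variables} to a form $f$ of degree $m$ produces the form
$$(f\oplus I_k)(x,y)=f(x)+y_1^m+\dots+y_k^m.$$
For matrices this is the direct sum with an identity matrix. We call $f\in\Sy(m,n)$ and $g\in\Sy(m,n')$ \emph{stably connected} if $f\oplus I_k$ and $g\oplus I_{k'}$ lie in one chamber for some $k,k'$ with $n+k=n'+k'$.

\subsection{R$_0$--functions}

Put $\sigma(x)=x_1+\dots+x_n$, $H=\{\sigma=1\}$ and $\Delta=H\cap\R^n_+$. Let $\Omega$ be the interior of $\Delta$ in $H$. A point $x\in\Delta$ is a \emph{stationary zero} of $f\in C^1(H)$ if
$$f(x)=0\quad\text{and}\quad Df(x)(y-x)\geq0\ \text{ for all } y\in\Delta.$$
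Such a point is critical for the restriction of $f$ to the open face of $\Delta$ containing it. We call $f$ an \emph{R$_0$--function} if it has no stationary zero, and we put
$$N(f)=\{x\in\Delta: f(x)\leq0\}.$$
We write $f\sim g$ if $f$ and $g$ are joined by a path of R$_0$--functions that is continuous for $C^1$ convergence on compact sets.

\begin{remark}\label{rem:euler}
Let $f$ be the restriction of a $C^1$ function on $\R^n$ that is positively homogeneous of some degree. By Euler's identity, $x\in\Delta$ is a stationary zero if and only if $f(x)=0$ and $\nabla f(x)\geq0$. In that case $x_i\,\partial_if(x)=0$ for all $i$. In particular, a form is an R$_0$--function exactly when its tensor is R$_0$.
\end{remark}

\begin{remark}\label{rem:polygon}
Put $|f|_\Delta=\max_\Delta(|f|+\|Df\|)$. The quantity
$$\min_{x\in\Delta}\Big(|f(x)|+\max_{y\in\Delta}Df(x)(x-y)\Big)$$
is Lipschitz in $f$ for this seminorm, and it is positive exactly for R$_0$--functions. Along a path of R$_0$--functions it has a positive minimum. Hence, if $f\sim g$ and a $|\cdot|_\Delta$-dense set contains $f$ and $g$, they are joined by a polygonal path of R$_0$--functions with vertices in that set. Two R$_0$--functions that agree on $\Delta$ are joined by a segment, so we need not distinguish them.
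\end{remark}

Fix a smooth compactly supported function $\chi$ on $H$ that equals $1$ near $\Delta$. For $f\in C^1(H)$ and real $s\geq2$, put
$$f^{(s)}(x)=\sigma(x)^s\,(\chi f)\big(x/\sigma(x)\big)\quad\text{if }\sigma(x)>0,$$
and $f^{(s)}(x)=0$ otherwise. This function is $C^1$ on $\R^n$, is positively homogeneous of degree $s$, agrees with $f$ on $\Delta$, and depends continuously on $(f,s)$. With $m$ fixed, we define $f\oplus I_k=f^{(m)}(x)+\sum_jy_j^m$. For forms of degree $m$, this agrees on the simplex with the earlier definition.

\subsection{Simple homotopy and semi-algebraic geometry}

Two finite complexes have the same \emph{simple homotopy type} if they are related by finitely many elementary collapses and expansions. Equivalently, there is a homotopy equivalence between them that is \emph{simple}, meaning that its Whitehead torsion vanishes. The empty complex has a type of its own. A contractible complex has the simple homotopy type of a point. The lens spaces $L(7,1)$ and $L(7,2)$ are homotopy equivalent but have different simple homotopy types. See \cite{Cohen} for these facts.

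\begin{remark}\label{rem:chapman}
Chapman \cite{Chapman} proved that a cell-like map between finite complexes is a simple homotopy equivalence. We need this only for continuous surjections whose fibres are homeomorphic to compact convex sets. These include homeomorphisms, so compact semi-algebraic sets and compact smooth manifolds have well-defined simple homotopy types.
\end{remark}

\begin{remark}\label{rem:scob}
Let $W$ be a compact connected smooth cobordism of dimension at least $6$ between closed manifolds $V_0$ and $V_1$. The $s$-cobordism theorem (see \cite{Milnor66}) states that, if both inclusions $V_i\to W$ are homotopy equivalences and $V_0\to W$ is simple, then $W$ is diffeomorphic to $V_0\times[0,1]$ relative to $V_0$.
\end{remark}

\begin{remark}\label{rem:sa}
Let $\rho\geq0$ be a continuous semi-algebraic function on a compact semi-algebraic set. There is a triangulation in which $\rho$ is affine on each simplex \cite[Section 9.4]{BCR}. If $\varepsilon>0$ is smaller than all positive values at vertices, then $\{\rho\leq\varepsilon\}$ collapses onto $\{\rho=0\}$: collapse the cells $\tau\cap\{\rho\leq\varepsilon\}$ from their faces $\tau\cap\{\rho=\varepsilon\}$, in order of decreasing dimension of the simplex $\tau$.

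We also use that a smooth semi-algebraic function on a semi-algebraic manifold has finitely many critical values \cite[Chapter 9]{BCR}. For instance, if $f$ is a form of degree $m$, then $f-\varepsilon\sigma^m$ is R$_0$ for all but finitely many $\varepsilon$. So $\Sy(m,n)$ is dense among symmetric tensors.
\end{remark}

\section{The negative set}

We first prove that the negative set keeps its topology inside a chamber, and keeps its simple homotopy type when trivial variables are added. We then construct tensors with a prescribed negative set.

\subsection{Invariance}

\begin{proposition}\label{prop:homeo}
If $f\sim g$, then $N(f)$ and $N(g)$ are homeomorphic.
\end{proposition}

\begin{proof}
It suffices to treat $g$ close to $f$ in the $C^1$ norm on a compact neighbourhood of $\Delta$. At each zero $x\in\Delta$ of $f$ there is $y\in\Omega$ with $Df(x)(y-x)<0$. A partition of unity gives a smooth map $y:H\to\Omega$ such that $v(x)=y(x)-x$ satisfies $Df(x)v(x)<0$ at all these zeros. Moreover, $v_i(x)>0$ whenever $x_i=0$. Cut $v$ off outside a neighbourhood of $\Delta$, and let $\varphi_t$ be its flow.

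Put $\psi_g=\max\{g,-x_1,\dots,-x_n\}$ on $H$, so that $N(g)=\{\psi_g\leq0\}$. The set $Z=\{\psi_f=0\}$ is compact. At each point of $Z$, every function attaining the maximum in $\psi_f$ has negative derivative along $v$. By compactness, $Z$ has a neighbourhood $U$ such that, for all $g$ near $f$, the function $\psi_g$ strictly decreases along trajectories in $U$.

Choose $t_0>0$ with $\varphi_t(Z)\subset U$ for $|t|\leq2t_0$. Then $(z,t)\mapsto\varphi_t(z)$ embeds $Z\times[-t_0,t_0]$ in $H$. The image $O$ of $Z\times(-t_0,t_0)$ is open, because a sign change of $\psi_f$ along a trajectory persists on nearby trajectories. For $g$ near $f$, the functions $\psi_g$ and $\psi_f$ have the same sign outside $O$. Indeed, both are positive outside $\Delta$, and $\psi_f$ has no zero on the compact set $\Delta\setminus O$.

Thus $t\mapsto\psi_g(\varphi_t(z))$ has exactly one zero $\theta(z)\in(-t_0,t_0)$, and $\theta$ is continuous. On each segment $\{z\}\times[-t_0,t_0]$, take the map that fixes the ends, sends $0$ to $\theta(z)$, and is linear on both halves. Extended by the identity, this is a homeomorphism of $H$ carrying $N(f)$ onto $N(g)$. \qed
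\end{proof}

\begin{lemma}\label{lem:family}
Let $f$ be an R$_0$--function, $s\geq2$ and $\tau\geq0$. Then
\begin{equation}\label{eq:F}
F_{s,\tau}(x,y)=f^{(s)}(x)+\sum_{j=1}^k|y_j-\tau\sigma(x)|^s
\end{equation}
is an R$_0$--function of $n+k$ variables. In particular, $f\oplus I_k$ is R$_0$, and $f\sim g$ implies $f\oplus I_k\sim g\oplus I_k$.
\end{lemma}

\begin{proof}
Let $(x,y)$ be a stationary zero. By Remark~\ref{rem:euler}, we have $y_j\geq\tau\sigma(x)\geq0$ and $y_j(y_j-\tau\sigma(x))=0$. Hence $y_j=\tau\sigma(x)$ for all $j$. It follows that $x\neq0$, $f^{(s)}(x)=0$ and $\nabla f^{(s)}(x)\geq0$. So $x/\sigma(x)$ is a stationary zero of $f$, a contradiction. The last assertions are the case $(s,\tau)=(m,0)$. \qed
\end{proof}

\begin{proposition}\label{prop:stab}
For $f\in\Sy(m,n)$, the sets $N(f\oplus I_k)$ and $N(f)$ have the same simple homotopy type.
\end{proposition}

\begin{proof}
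Every $(x,y)\in N(f\oplus I_k)$ has $x\neq0$, and $(x,y)\mapsto x/\sigma(x)$ maps this set onto $N(f)$. The fibre over $\xi$ is homeomorphic to the compact convex set $\{y\geq0:\sum_jy_j^m\leq-f(\xi)\}$. Apply Remark~\ref{rem:chapman}. \qed
\end{proof}

\subsection{Realization}

\begin{proposition}\label{prop:penalty}
Let $p,g$ be forms of degree $m$. Assume that $p\geq0$ on $\Delta$ and that $g$ has no zero on $P=\Delta\cap\{p=0\}$. For all small $\varepsilon>0$, the form $p+\varepsilon g$ is R$_0$, and $N(p+\varepsilon g)$ has the simple homotopy type of $P\cap\{g<0\}$.
\end{proposition}

\begin{proof}
Choose $\eta>0$ with $|g|>\eta$ on $P$. Put $D=\Delta\cap\{g\leq-\eta\}$ and $\rho=-p/g$ on $D$. On the compact set $\Delta\cap\{|g|\leq\eta\}$ we have $p>0$, so $p+\varepsilon g>0$ there for small $\varepsilon$. The same inequality holds where $g>\eta$. Hence
$$N(p+\varepsilon g)=\{x\in D:\rho(x)\leq\varepsilon\}\subset\{g<-\eta\}.$$
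By Remark~\ref{rem:sa}, for small $\varepsilon$ this set collapses onto $\{\rho=0\}=P\cap\{g<0\}$.

A stationary zero of $p+\varepsilon g=-g(\rho-\varepsilon)$ is a critical point, with value $\varepsilon$, of $\rho$ restricted to the intersection of $\{g<-\eta\}$ with an open face of $\Delta$. There are only finitely many such values. \qed
\end{proof}

\begin{corollary}\label{cor:real}
For every $m\geq2$ and every finite simplicial complex $K$, one can compute a symmetric R$_0$--tensor of order $m$ with integer entries whose negative set has the simple homotopy type of $K$.
\end{corollary}

\begin{proof}
If $K$ is empty or a point, take $x_1^m+x_2^m$ or $-x_1^m+x_2^m$, respectively. Otherwise replace $K$ by its barycentric subdivision, with vertices $1,\dots,n$. A set of vertices now spans a simplex if and only if all its pairs span edges. So the sum $p_K$ of the products $x_ix_j$, over the pairs $i<j$ that are not edges, vanishes in $\Delta$ exactly on $|K|$. Proposition~\ref{prop:penalty} applies to
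$$f_\varepsilon=\sigma^{m-2}p_K-\varepsilon\sigma^m.$$
Using Tarski's decision procedure \cite{BPR}, find an integer $l\geq1$ such that $f_\varepsilon$ is R$_0$ for all $\varepsilon\in(0,1/l]$. By Proposition~\ref{prop:homeo}, $N(f_{1/l})$ has the required type. It remains to clear denominators. \qed
\end{proof}

\begin{example}
For the cycle of length four, $p_K=x_1x_3+x_2x_4$. Its critical values on the open faces are $0$, $1/8$ and $1/4$. So, for $0<\varepsilon<1/8$, the form $p_K-\varepsilon\sigma^2$ defines a symmetric R$_0$--matrix whose negative set has the type of a circle.
\end{example}

\section{Chambers in large order}

Here we classify R$_0$--functions up to the relation $\sim$. This describes the chambers when the dimension is fixed and the order may be raised.

A \emph{domain} in $\Omega$ is a compact smooth submanifold with boundary of codimension zero, possibly empty. Two domains are \emph{isotopic} if a smooth compactly supported isotopy of $\Omega$ carries one onto the other. An R$_0$--function $f$ is \emph{interior} if it is positive on $\partial\Delta$ and smooth near $N(f)$. For a function that is positive on $\partial\Delta$, the R$_0$ property says that $0$ is a regular value on $\Omega$. Thus the negative sets of interior functions are exactly the domains.

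\begin{lemma}\label{lem:barrier}
For every path $f_t$, $t\in[0,1]$, of R$_0$--functions there is a nonnegative $\beta\in C^1(H)$ such that $f_t+s\beta$ is R$_0$ for all $s,t\in[0,1]$, and $f_t+\beta>0$ on $\partial\Delta$ for all $t$.
\end{lemma}

\begin{proof}
For small $c>0$, consider on $[0,1]\times\Delta$ the continuous function
$$\mu(t,x)=\min\{Df_t(x)(y-x):\ y\in\Delta,\ y_i\geq2c\text{ for all }i\}.$$
By compactness we can choose $c$ so that $\mu<0$ wherever $f_t(x)=0$. By compactness again, there is $C>0$ with $\mu(t,x)<C|f_t(x)|$ everywhere. Put
$$\beta(x)=\Lambda\sum_{i=1}^n(\delta-x_i)_+^2,\qquad \delta=\min\{c,2c/C\},$$
where $\Lambda\delta^2>\max_{t}\max_\Delta|f_t|$. Then $f_t+\beta>0$ on $\partial\Delta$.

Let $x\in\Delta$ be a zero of $f_t+s\beta$, and let $y$ attain $\mu(t,x)$. Since $y_i-x_i\geq c$ whenever $x_i<\delta$, we have
$$D\beta(x)(y-x)\leq-2c\Lambda\sum_i(\delta-x_i)_+\leq-\frac{2c}{\delta}\beta(x)\leq-C\beta(x).$$
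As $|f_t(x)|=s\beta(x)$, this gives $D(f_t+s\beta)(x)(y-x)<0$. So $x$ is not stationary. \qed
\end{proof}

\begin{proposition}\label{prop:isotopy}
The following statements hold.
\begin{description}
\item[\rm(a)] For every R$_0$--function $f$ there is an interior function $f'$ with $f\sim f'$.
\item[\rm(b)] Interior functions $f,g$ satisfy $f\sim g$ if and only if $N(f)$ and $N(g)$ are isotopic.
\end{description}
\end{proposition}

\begin{proof}
(a) Apply Lemma~\ref{lem:barrier} to the constant path, and take a smooth $f'$ close to $f+\beta$.

(b) After smoothing $f$ and $g$ away from their negative sets, we may assume that they are smooth. Let $f_t$ be a path of R$_0$--functions from $f$ to $g$. With $\beta$ from Lemma~\ref{lem:barrier}, go from $f$ to $f+\beta$, then along $f_t+\beta$, and then from $g+\beta$ to $g$. All functions on this path are R$_0$ and positive on $\partial\Delta$. Both conditions are open, so we can replace the path by a polygonal one with smooth vertices and the same properties. On each of its segments $h_t$, the zero sets in $\Delta$ are regular and stay in a compact part of $\Omega$. The vector field $-(\partial_th_t)\nabla h_t/\|\nabla h_t\|^2$, with the gradient taken in $H$ and cut off away from these zero sets, generates the required isotopy.

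Conversely, let $\Phi_t$ be an isotopy with $\Phi_1(N(f))=N(g)$. The path $f\circ\Phi_t^{-1}$ consists of interior functions, so we may assume $N(f)=N(g)$. Then $f$ and $g$ have the same sign at every point of $\Delta$, and on their common zero set both gradients point out of the domain. Hence the segment from $f$ to $g$ consists of R$_0$--functions. \qed
\end{proof}

Every R$_0$--function $f$ therefore determines an isotopy class $[f]$ of domains in $\Omega\cong\R^{n-1}$, namely that of $N(f')$. By Proposition~\ref{prop:homeo}, these domains are homeomorphic to $N(f)$.

\begin{theorem}\label{thm:order}
For $f,g\in\Sy(m,n)$, the following are equivalent:
\begin{description}
\item[\rm(a)] For some $k$, the forms $\sigma^kf$ and $\sigma^kg$ lie in one chamber of $\Sy(m+k,n)$;
\item[\rm(b)] $[f]=[g]$.
\end{description}
Moreover, every isotopy class of domains in $\Omega$ comes from a symmetric R$_0$--tensor of dimension $n$ and of some order.
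\end{theorem}

\begin{proof}
$\rm(a)\Rightarrow(b)$ Since $\sigma=1$ on $H$, we have $f\sim g$.

$\rm(b)\Rightarrow(a)$ Proposition~\ref{prop:isotopy} gives $f\sim g$. Polynomials are dense for $|\cdot|_\Delta$, so Remark~\ref{rem:polygon} gives a polygonal path of R$_0$--functions from $f$ to $g$ with polynomial vertices. Homogenize all vertices to a common degree $m+k$ by means of $\sigma$.

For the last assertion, approximate an interior function by a polynomial and homogenize it. \qed
\end{proof}

\begin{example}\label{ex:knots}
Let $n=4$, so that $\Omega\cong\R^3$. Tubular neighbourhoods of two smooth knots are isotopic only if the unoriented knots are. Thus every knot type gives a symmetric R$_0$--tensor of dimension four, and distinct knot types stay in distinct chambers however far the order is raised.
\end{example}

\section{Chambers in large dimension}

From now on the order $m$ is fixed. We show that added variables turn any path of R$_0$--functions into a path of tensors of order $m$. We then show that they erase all information about the negative set except its simple homotopy type.

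\subsection{From functions to tensors}

Put $q=m/(m-1)\in(1,2]$. Let $\K$ be the convex cone of all functions
\begin{equation}\label{eq:K}
u=h-(m-1)\sum_{j\in J}(p_j)_+^q,
\end{equation}
where $J$ is finite, $h$ is a form of degree $m$, and the $p_j$ are forms of degree $m-1$. These functions are $C^1$ and positively homogeneous of degree $m$.

\begin{lemma}\label{lem:dense}
The cone $\K$ is dense in $C^1(H)$ for $|\cdot|_\Delta$.
\end{lemma}

\begin{proof}
We work on $\Delta$ and write $\overline\K$ for the closure. Let $b$ be a linear form with coefficients in $(0,1)$, so that $0<b<1$ on $\Delta$. Taking multiples of $\pm\sigma^{m-2}(b-t\sigma)$ for $p_j$, we see that $\K$ contains $-(b-t)_+^q$ and $-(t-b)_+^q$. It also contains all polynomials of degree at most two. Since $q>1$, the function $(b-t)_+^q$ depends continuously on $t$ for $|\cdot|_\Delta$. Hence
\begin{equation}\label{eq:int}
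-\int_0^1(b-t)_+^q\,w(t)\,dt\in\overline\K\quad\text{for every integrable } w\geq0.
\end{equation}
For an integer $l>q$, the beta integral gives a constant $\gamma_l>0$ with
\begin{equation}\label{eq:beta}
b^l=\gamma_l\int_0^1(b-t)_+^q\,t^{l-q-1}\,dt.
\end{equation}

Fix $l\geq3$. By \eqref{eq:int} and \eqref{eq:beta}, $-b^l\in\overline\K$. We claim that also $b^l\in\overline\K$. If $m=2$, this follows from \eqref{eq:beta}, because
$$(b-t)_+^2=(b-t)^2-(t-b)_+^2\in\K.$$
If $m\geq3$, then $q<2$ and \eqref{eq:beta} is also valid for the exponent $2$. Therefore
$$b^l=\frac{\gamma_l}{\gamma_2}\,b^2-\gamma_l\int_0^1(b-t)_+^q\,\big(t^{1-q}-t^{l-q-1}\big)\,dt.$$
The weight is nonnegative and integrable, so the claim follows from \eqref{eq:int}.

Thus $\overline\K$ contains the linear span of the powers $b^l$. As $b$ runs through an open set of linear forms, this span consists of all forms of degree $l$. So $\overline\K$ contains all polynomials, and these are dense. \qed
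\end{proof}

\begin{proposition}\label{prop:lift}
If $f,g\in\Sy(m,n)$ and $f\sim g$, then $f$ and $g$ are stably connected.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:dense} and Remark~\ref{rem:polygon}, there is a polygonal path of R$_0$--functions
$$u_t=\sum_{i=0}^r\lambda_i(t)\,u^i,\qquad u^0=f,\quad u^r=g,\quad u^i\in\K.$$
Here the $\lambda_i$ are continuous and nonnegative, their sum is $1$, and $\lambda_0(0)=\lambda_r(1)=1$. Write $u^i$ as in \eqref{eq:K}, with a form $h^i$ and an index set $J_i$. We take $J_0=J_r=\emptyset$, and we take the $J_i$ disjoint with union $\{1,\dots,k\}$. Put $h_t=\sum_i\lambda_i(t)h^i$, and $p_{j,t}=\lambda_i(t)^{1/q}p_j$ for $j\in J_i$. Then
$$u_t=h_t-(m-1)\sum_{j=1}^k(p_{j,t})_+^q.$$
Consider the following path of forms of degree $m$ in $n+k$ variables:
$$G_t(x,y)=h_t(x)+\sum_{j=1}^k\big(y_j^m-m\,y_j\,p_{j,t}(x)\big).$$
It joins $f\oplus I_k$ to $g\oplus I_k$.

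Suppose that $(x,y)$ is a stationary zero of $G_t$. By Remark~\ref{rem:euler},
$$y_j^{m-1}\geq p_{j,t}(x),\qquad y_j\big(y_j^{m-1}-p_{j,t}(x)\big)=0.$$
Hence $y_j=(p_{j,t}(x))_+^{1/(m-1)}$. In particular $x\neq0$, since otherwise $y=0$ too. Substituting these values, and using $(m-1)q=m$, we obtain
$$u_t(x)=G_t(x,y)=0,$$
$$\nabla u_t(x)=\nabla h_t(x)-m\sum_jy_j\nabla p_{j,t}(x)=\nabla_xG_t(x,y)\geq0.$$
So $x/\sigma(x)$ is a stationary zero of $u_t$, a contradiction. Therefore the path $G_t$ lies in $\Sy(m,n+k)$. \qed
\end{proof}

\subsection{Thickening the negative set}

For an interior function $f$, define the domain
$$T_k(f)=\{(x,y)\in\Omega\times\R^k:\ f(x)+\|y\|^2\leq0\}.$$
A collar of $\partial N(f)$ shows that $T_k(f)$ is the product $N(f)\times D^k$ with rounded corners, where $D^k$ is the closed unit ball. It is therefore obtained from its boundary by attaching cells of dimension at least $k$. By Remark~\ref{rem:chapman}, the projection $T_k(f)\to N(f)$ is a simple homotopy equivalence, and hence so is the zero section $x\mapsto(x,0)$.

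\begin{lemma}\label{lem:thick}
Let $f,g$ be interior functions whose negative sets have the same simple homotopy type. For $k\geq n+4$, the domains $T_k(f)$ and $T_k(g)$ are isotopic in $\Omega\times\R^k$.
\end{lemma}

\begin{proof}
We may assume that the negative sets are nonempty. Put $T'=T_k(g)$. The dimension of $\Omega\times\R^k$ is at least $6$ and exceeds $2\dim N(f)+2$. Compose a simple homotopy equivalence $N(f)\to N(g)$ with the zero section of $T'$. By Whitney's embedding theorem, the result is homotopic in $T'$ to a smooth embedding $e:N(f)\to\inte T'$.

In this range of dimensions, homotopic embeddings are isotopic, and isotopies extend to the ambient manifold \cite{Hirsch}. Since $\Omega\times\R^k$ is convex, there is a compactly supported isotopy whose final map $\Phi$ satisfies $\Phi(x,0)=e(x)$ on $N(f)$. Shrink $T_k(f)$ by $(x,y)\mapsto(x,\delta y)$ and apply $\Phi$. For small $\delta>0$ we obtain a domain $T\subset\inte T'$ that is isotopic to $T_k(f)$. The map $e$ is a simple homotopy equivalence both into $T$ and into $T'$. So the inclusion $T\to T'$ is one as well.

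Let $W=T'\setminus\inte T$. Each of the inclusions
$$\partial T\to T,\qquad \partial T'\to T',\qquad W\to T'$$
amounts to attaching cells of dimension at least $k\geq3$. Hence each is bijective on $\pi_0$ and on all fundamental groups, and the same follows for $\partial T\to W$ and $\partial T'\to W$.

We now argue on each component. On universal covers, the based relative chain complex of $(W,\partial T)$ is that of $(T',T)$, so it is acyclic and has zero torsion. Thus $\partial T\to W$ is a simple homotopy equivalence. By Poincar\'e--Lefschetz duality with group ring coefficients, $\partial T'\to W$ is a homotopy equivalence. Remark~\ref{rem:scob} shows that $T'$ is $T$ with a collar attached. Pushing along this collar gives an isotopy from $T$ to $T'$. \qed
\end{proof}

\begin{proposition}\label{prop:thick}
Under the assumptions of Lemma~\ref{lem:thick}, one has $f\oplus I_k\sim g\oplus I_k$.
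\end{proposition}

\begin{proof}
Let $F_{s,\tau}$ be given by \eqref{eq:F}, and let $F'_{s,\tau}$ be the same family built from $g$. By Lemma~\ref{lem:family}, moving the parameters from $(m,0)$ to $(2,\tau)$ gives
$$f\oplus I_k\sim F_{2,\tau},\qquad g\oplus I_k\sim F'_{2,\tau}.$$
Take $\tau^2>\max_\Delta(|f|+|g|)$. Then both functions are positive on the boundary of the simplex in $\R^{n+k}$. This is seen separately in the cases $x=0$, $x/\sigma(x)\in\partial\Delta$, and $y_j=0$ for some $j$. So both functions are interior.

The map $(x,y)\mapsto(x,y)/\sigma(x)$ identifies the open simplex with $\Omega\times(0,\infty)^k$. It carries the negative sets of $F_{2,\tau}$ and $F'_{2,\tau}$ onto the translates of $T_k(f)$ and $T_k(g)$ by $(\tau,\dots,\tau)$ in the $y$ variables. The isotopy of Lemma~\ref{lem:thick} has compact support, so for large $\tau$ its translate is supported in $\Omega\times(0,\infty)^k$. Proposition~\ref{prop:isotopy}(b) now gives $F_{2,\tau}\sim F'_{2,\tau}$. \qed
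\end{proof}

\subsection{The classification}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $m\geq2$, $f\in\Sy(m,n)$ and $g\in\Sy(m,n')$. The following are equivalent:
\begin{description}
\item[\rm(a)] $f$ and $g$ are stably connected;
\item[\rm(b)] $N(f)$ and $N(g)$ have the same simple homotopy type.
\end{description}
Moreover, the simple homotopy type of every finite complex occurs in order $m$.
\end{theorem}

\begin{proof}
$\rm(a)\Rightarrow(b)$ Combine Propositions~\ref{prop:homeo} and~\ref{prop:stab} with Remark~\ref{rem:chapman}.

$\rm(b)\Rightarrow(a)$ By Proposition~\ref{prop:stab}, we may assume $n=n'$. Choose interior functions $f'\sim f$ and $g'\sim g$. By Proposition~\ref{prop:homeo}, their negative sets have the same simple homotopy type. For $k=n+4$, Lemma~\ref{lem:family} and Proposition~\ref{prop:thick} give
$$f\oplus I_k\sim f'\oplus I_k\sim g'\oplus I_k\sim g\oplus I_k.$$
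Apply Proposition~\ref{prop:lift} to the forms $f\oplus I_k$ and $g\oplus I_k$.

The last assertion is Corollary~\ref{cor:real}. \qed
\end{proof}

\begin{example}
Apply Corollary~\ref{cor:real}, with $m=2$, to triangulations of $L(7,1)$ and $L(7,2)$. We obtain two symmetric integer R$_0$--matrices with homotopy equivalent negative sets. Whatever identity blocks are appended, every path of symmetric matrices between them contains a matrix that is not R$_0$. In contrast, any two tensors of the same order in Example~\ref{ex:knots} are stably connected, because their negative sets are solid tori.
\end{example}

Let $\kappa_m(n)$ be the least $k$ such that $f\oplus I_k$ and $g\oplus I_k$ lie in one chamber whenever $f,g\in\Sy(m,n)$ are stably connected. It is finite, because $\Sy(m,n)$ has finitely many chambers.

\begin{corollary}
For each fixed $m\geq2$, the following statements hold.
\begin{description}
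\item[\rm(a)] No algorithm decides whether a given symmetric R$_0$--tensor of order $m$ with integer entries is stably connected to $-x_1^m+x_2^m$.
\item[\rm(b)] The function $\kappa_m$ has no computable upper bound.
\end{description}
\end{corollary}

\begin{proof}
(a) The negative set of $-x_1^m+x_2^m$ is a segment. By Theorem~\ref{thm:main}, the tensor computed from $K$ in Corollary~\ref{cor:real} is stably connected to this form if and only if $K$ is contractible. By a theorem of Novikov, contractibility of finite simplicial complexes is undecidable; see \cite[Section 10]{VKF} and \cite[Appendix]{Tancer}.

(b) One can decide whether two rational points lie in the same component of a semi-algebraic set defined over $\mathbb Q$ \cite{BPR}. Given a computable bound $k(n)\geq\kappa_m(n)$, this test in $\Sy(m,n+k(n))$ would decide the problem in (a). \qed
\end{proof}

\section{The number of chambers}

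Let $c(m,n)$ be the number of chambers of $\Sy(m,n)$. We determine the order of its logarithm for fixed $m$. The upper bound comes from discriminants. For the lower bound, we choose on the order of $n^m$ coefficients, each with on the order of $n$ binary digits, so that all of them can be read off from the homotopy type of the negative set.

\begin{theorem}\label{thm:count}
Put $L=\binom{n+m-1}{m}$ and $r=\big\lfloor\frac{n-3m}{2m+2}\big\rfloor$, and assume $r\geq m$. Then
$$2^{\,r\binom rm}\leq c(m,n)\leq\big(2nm^{n-1}+1\big)^{L+1}.$$
Hence $c(m,n)=2^{\Theta(n^{m+1})}$ for fixed $m$. The same bounds hold for the number of classes of stably connected tensors in $\Sy(m,n)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For a nonempty $S\subset\{1,\dots,n\}$, let $R_S(f)$ be the resultant of the $|S|$ partial derivatives of the restriction of $f$ to $\R^S$. It is a polynomial of degree $|S|(m-1)^{|S|-1}$ in the $L$ coefficients of $f$, and it does not vanish at $\sum_ix_i^m$. If $f$ has a stationary zero with support $S$, then $R_S(f)=0$ by Remark~\ref{rem:euler}.

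The product $R=\prod_SR_S$ has degree $\delta=nm^{n-1}$. The set $\{R\neq0\}$ is dense and lies in $\Sy(m,n)$, so every chamber contains one of its components. This set is homeomorphic to the hypersurface $\{zR(f)=1\}$ in $\R^{L+1}$. By Milnor's bound \cite{Milnor64}, the latter has at most $(\delta+1)(2\delta+1)^L$ components.

\emph{Lower bound.} For $1\leq i\leq r$, let $\Gamma_i$ be the complete bipartite graph with parts $\{\alpha,\alpha'\}$ and $\{0,1,\dots,i\}$. It is connected, has first Betti number $i$, and is an induced subgraph of the triangle-free graph $\Gamma_r$. Let $V$ be the vertex set of $\Gamma_r$. We use the following $2m+r$ blocks of variables:
$$u^j\in\R^r,\quad w^j\in\R^V\quad(1\leq j\leq m),\qquad (b_l,b_l')\in\R^2\quad(1\leq l\leq r).$$
There are $m(2r+3)+2r\leq n$ variables in all. By Proposition~\ref{prop:stab}, the missing ones can be added as trivial variables.

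Put $\ell=\sigma/(2m+r)$. Let $p_0$ be the sum of the following terms:
\begin{itemize}
\item $(\text{sum of the variables in the block}-\ell)^2$, for each block;
\item $u^j_iu^j_{i'}$, for all $j$ and all $i<i'$;
\item $b_lb'_l$, for all $l$;
\item $w^j_vw^j_{v'}$, for all $j$ and all distinct nonadjacent $v,v'\in V$;
\item $u^j_iw^j_v$, for all $j$ and $i$ and all vertices $v$ outside $\Gamma_i$.
\end{itemize}
All terms are nonnegative on $\Delta$. They vanish together exactly when each $u^j/\ell$ is a coordinate vector $e_{i_j}$, each $w^j/\ell$ lies in the geometric realization of $\Gamma_{i_j}$, and each $(b_l,b_l')/\ell$ is $(1,0)$ or $(0,1)$. So the components of $P=\Delta\cap\{p_0=0\}$ are indexed by the pairs $(\iota,z)$, where
$$\iota=(i_1,\dots,i_m)\in\{1,\dots,r\}^m,\qquad z=\sum_l2^{l-1}b_l/\ell\in\{0,\dots,2^r-1\}.$$
The component $(\iota,z)$ is homeomorphic to $X_\iota=\Gamma_{i_1}\times\dots\times\Gamma_{i_m}$.

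Choose any integer $\nu(\iota)\in\{0,\dots,2^r\}$ for each strictly increasing tuple $\iota$, and put $\nu(\iota)=0$ for the other tuples. Define the form
$$g_\nu=\ell^{m-1}\Big(\frac\ell2+\sum_{l=1}^r2^{l-1}b_l\Big)-\sum_\iota\nu(\iota)\,u^1_{i_1}\cdots u^m_{i_m}.$$
On the component $(\iota,z)$ it equals $\ell^m\big(z+\frac12-\nu(\iota)\big)$. This value is never zero, and for fixed $\iota$ it is negative for exactly $\nu(\iota)$ values of $z$. By Proposition~\ref{prop:penalty}, for small $\varepsilon>0$ the form $\ell^{m-2}p_0+\varepsilon g_\nu$ is R$_0$. Its negative set is homotopy equivalent to the disjoint union, over all $\iota$, of $\nu(\iota)$ copies of $X_\iota$.

The space $X_\iota$ is connected and has Poincar\'e polynomial $\prod_j(1+i_jt)$, which determines the increasing tuple $\iota$. Hence the homotopy type of the negative set determines $\nu$. By Theorem~\ref{thm:main}, the $(2^r+1)^{\binom rm}$ choices of $\nu$ give tensors no two of which are stably connected. \qed
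\end{proof}

\begin{remark}
The degree of an R$_0$--tensor \cite{Gowda} is a signed count of the solutions of $\TCP(\A,a)$ for generic $a$. By B\'ezout's theorem on each face, its absolute value is at most $\sum_s\binom ns(m-1)^s=m^n$. So some value of the degree is shared by $2^{\Theta(n^{m+1})}$ chambers, no two of which merge when trivial variables are added.
\end{remark}

\section{Conclusions}

The chambers of symmetric R$_0$--tensors are classified by simple homotopy types when variables may be added, and by isotopy classes of domains when the order may be raised. For fixed order there are $2^{\Theta(n^{m+1})}$ of them. Our arguments use symmetry along the whole deformation, and they do not list the chambers for a given pair $(m,n)$. The proof of Proposition~\ref{prop:lift} suggests that the higher homotopy groups of the chambers are related, in large dimension, to those of spaces of $h$-cobordisms. We leave this question open.

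\end{document}
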